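# The Value of Label Feedback in Robust Active Inference: An Index of the Ambiguity Set

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust active inference fixes, before any evaluation label is seen, a sampling policy that protects against an ambiguity set of residual risks. We determine how much this commitment can cost relative to arbitrary sequential labeling with arbitrary estimators. We consider linear targets on a finite covariate space, a large unlabeled pool, and convex ambiguity sets that constrain only the conditional second moments of the residuals. Let $\alpha_K$ be the factor by which the set must be inflated to contain the pointwise maximum of any $K$ of its members. With $n$ labels, the largest squared ratio of batch to sequential minimax risk, over $d$-dimensional targets and all norms, is
$$\max_{K\ge1}\ \min\{\alpha_K,\ (n\wedge d)/K\}$$
up to powers of $\log n$. The upper bound holds for every target. The lower bound holds for every ambiguity set when targets may use auxiliary covariates, and it needs only a pilot and one further round. For $L_2$ ambiguity balls the ratio is at most $(n\wedge d)^{1/3}$ up to logarithms. Subgroup regression attains this order when the radius is at least the norm of the uncertainty proxy. For scalar targets the ratio is at most 32.

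## 1 Introduction

When labels are expensive and predictions are cheap, an analyst must decide which predictions to check. Active statistical inference samples where prediction errors are expected to affect the estimand most (Zrnic & Candès, 2024). Its efficiency depends on a proxy for the size of those errors, and the proxy can be wrong.

One response is robust optimization (Li et al., 2025). Residual-robust active statistical inference (RASI; Anonymous, 2026) keeps the known loading of a scalar target, places an ambiguity set around the residual risk, and minimizes a worst-case variance criterion over batch policies. Another response is to learn the residual risk while labeling and to redirect the remaining budget.

Neither response is obviously better. A batch must protect against every plausible residual risk, although only one is true. A sequential procedure can try to find the true one, but rare large errors may remain unseen. This raises a question that optimization over batch policies cannot answer: for which ambiguity sets is it enough to hedge, and how much is lost otherwise?

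The answer depends on how cheaply several plausible risks can be covered by one. If any $K$ members of the set lie below $\alpha_K$ times a single member, then feedback improves squared minimax risk by at most $\alpha_K+(n\wedge d)/K$, up to logarithms. The best choice of $K$ gives the exact worst-case order.

We prove this for linear targets and convex second-moment ambiguity sets, in the large-pool model of Section 2, and make three contributions. First, we bound the gain of every sequential procedure, for every norm, independently of the number of covariate values. Second, for each ambiguity set we construct a target, using auxiliary covariates, on which two rounds attain the bound up to logarithms. Third, we settle the case of $L_2$ balls. The RASI criterion is minimax up to a constant for scalar targets, whereas for vector targets the worst-case loss of batch labeling has exponent exactly $1/3$. Appendix C discusses related work and the origins of our tools.

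## 2 Sampling Geometry: A Scalar Target

Let $\mathcal X$ be a finite covariate space and $f$ a fixed predictor. Querying $x$ returns a fresh residual $\varepsilon=Y-f(x)$ with unknown law $P_x$. Write
$$\mu_P(x)=\mathbb E_{P_x}\varepsilon,\qquad v_P(x)=\mathbb E_{P_x}\varepsilon^2 .$$
This models an unlabeled pool so large that $P_X$ is known and no covariate value is exhausted. In particular, we impose no propensity bounds.

Products, quotients, maxima and inequalities of vectors are coordinatewise. For $w\ge0$, put $|w|=\sum_xw(x)$. Throughout, $L=\log(en)$, and $C$ denotes a universal constant that may change between occurrences.

**Ambiguity sets.** An *ambiguity set* is a compact convex set $\mathcal V\subset[0,\infty)^{\mathcal X}$ that contains a strictly positive vector and is closed under decreasing coordinates. The model consists of all $P$ with $v_P\in\mathcal V$.

Downward closure is harmless. Suppose $v_P\le v$. Mixing each $P_x$ with an arbitrarily small amount of a law symmetric about $\mu_P(x)$ can raise its second moment to $v(x)$. This preserves the mean and changes the data law arbitrarily little. Hence a set and its downward closure give every procedure the same worst-case risk.

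**Targets and procedures.** A *$d$-dimensional target* consists of a norm on $\mathbb R^d$ and a known linear map
$$\theta(P)=S\mu_P=\sum_x s_x\mu_P(x),\qquad s_x\in\mathbb R^d .$$
The estimand $\mathbb E[a(X)Y]$ has this form, with $s_x=P_X(x)a(x)$, after subtracting the known term $\mathbb E[a(X)f(X)]$. Means and least-squares coefficients are examples.

The risk of a procedure is $\sup_{P}\mathbb E\|\hat\theta-\theta(P)\|$. We consider four minimax risks with $n$ labels:
$$\mathcal R^{\rm seq}\le\mathcal R^{\rm two}\le\mathcal R^{\rm bat}\le\mathcal R^{\rm iid}.$$
They correspond to fully sequential queries, two rounds of queries, one batch with any joint distribution, and independent draws from one policy. All four allow randomization and arbitrary estimators. Pilot labels count toward $n$.

**Scalar benchmark.** For $d=1$ and absolute error, define
$$V^\star=\inf_\pi\max_{v\in\mathcal V}\sum_x\frac{s_x^2v(x)}{\pi(x)},$$
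where $\pi$ ranges over positive probability vectors. Up to normalization, this is the RASI program without propensity bounds.

**Proposition 2.1 (Scalar targets).** *For every ambiguity set and every $n\ge1$,*
$$\frac{V^\star}{32n}\le(\mathcal R^{\rm seq})^2\le(\mathcal R^{\rm iid})^2\le\frac{V^\star}{n}.$$

The proof, in Appendix A.1, is a two-point argument. One scalar can be perturbed by errors so rare that the procedure sees none of them. Perturbing many coordinates may require enough errors to reveal where they occur, and then feedback can help.

## 3 The Value of Label Feedback

**Envelope index.** For integers $K,m\ge1$, define
$$\alpha_K=\min\{t:\ v_1\vee\dots\vee v_K\in t\mathcal V\ \text{ for all }v_1,\dots,v_K\in\mathcal V\},$$
$$\rho_m(\mathcal V)=\max_{K\ge1}\min\{\alpha_K,\ m/K\}.$$
We have $\alpha_1=1$ and $\alpha_{K-1}\le\alpha_K\le\alpha_{K-1}+1$. Consequently $1\le\rho_m\le\sqrt m$.

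**Auxiliary covariates.** A target may use covariates that the uncertainty model ignores. For a finite set $\mathcal Z$, the *extension* of $\mathcal V$ to $\mathcal X\times\mathcal Z$ is
$$\{v\ge0:\ \max_{z}v(\cdot,z)\in\mathcal V\}.$$
It is an ambiguity set with the same $\alpha_K$ and $\rho_m$.

**Theorem 3.1 (Value of feedback).** *Let $\mathcal V$ be an ambiguity set, let $n,d\ge1$, and put $m=n\wedge d$.*

*(a) Every $d$-dimensional target satisfies*
$$(\mathcal R^{\rm iid})^2\le CL^7\,\rho_m(\mathcal V)\,(\mathcal R^{\rm seq})^2 .$$

*(b) On some extension of $\mathcal V$, some nonzero $d$-dimensional target satisfies*
$$(\mathcal R^{\rm bat})^2\ge\frac{\rho_m(\mathcal V)}{CL^2}\,(\mathcal R^{\rm two})^2 .$$

Part (a) also applies to extensions, so the bounds match up to logarithms. It compares independent sampling with unlimited feedback, while part (b) compares arbitrary batches with a single pilot. The theorem concerns the largest gain over targets, and a particular target may gain less.

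**Examples.** For a box $\{0\le v\le\bar v\}$, every $\alpha_K$ equals one, so $\rho_m=1$. In general, as $m\to\infty$, the index increases to the smallest $t$ for which $t\mathcal V$ contains the pointwise maximum of all of $\mathcal V$. Thus $\rho_m$ measures distance from a box at resolution $m$.

For a proxy $\hat v\ge0$, a radius $\delta>0$, $1\le p<\infty$ and $P_X$ of full support, the downward closure of the $L_p$ ball is
$$\mathcal V_{p,\delta}=\{v\ge0:\ \|(v-\hat v)_+\|_{L_p(P_X)}\le\delta\}.$$
The maximum of $K$ excesses $(v_k-\hat v)_+$ has norm at most $K^{1/p}\delta$. Therefore
$$\alpha_K\le K^{1/p},\qquad \rho_m(\mathcal V_{p,\delta})\le m^{1/(p+1)}.\tag{1}$$
If $\hat v=0$ and $\mathcal X$ has at least $m$ points, disjointly supported members show that this order is attained.

## 4 Beyond Scalar Targets: Subgroup Regression

For the $L_2$ ball used by RASI, a familiar target is extremal, and no extension of the ambiguity set is needed.

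Put $m=n\wedge d$, $D=\lfloor m^{1/3}\rfloor$ and $K=D^2$. Let the covariate $(k,Z)$ be uniform on $\{1,\dots,K\}\times\{\pm1\}^D$. Within each group $k$, estimate the least-squares coefficient $\beta_k=\mathbb E[ZY\mid k]$. The loss is the worst-group error $\max_k\|\hat\beta_k-\beta_k\|_2$, and the dimension is $KD\le d$.

**Corollary 4.1 ($L_2$ ambiguity).** *Under any $\mathcal V_{2,\delta}$, every nonzero target of dimension at most $d$ satisfies*
$$(\mathcal R^{\rm iid}/\mathcal R^{\rm seq})^2\le CL^7m^{1/3}.$$
*For the regression problem above and any proxy with $\|\hat v\|_{L_2(P_X)}\le\delta$,*
$$(\mathcal R^{\rm bat}/\mathcal R^{\rm two})^2\ge m^{1/3}/(CL^2).$$

**Interpretation.** The ball allows residual risk $\delta\sqrt K$ in any one group, but only $O(\delta)$ on average across groups. A batch must be ready to estimate $D$ coefficients at the high noise level in every group. A pilot needs only to rule out a large hidden bias in each group, at a cost that does not grow with $D$. The second round then follows the observed residuals. The two costs balance at $D=\sqrt K$, which gives the exponent $1/3$.

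## 5 From Sequential Procedures to Batch Policies

**A design criterion for vector targets.** For an allocation $w>0$, let
$$Q_w(t)=\max_{v\in\mathcal V}\sum_x\frac{t(x)^2v(x)}{w(x)}$$
be the robust variance criterion for the scalar target $t$. A *$w$-perturbation* is a finitely supported random vector $H\in\mathbb R^{\mathcal X}$ such that
$$H^2\in\mathcal V\ \text{ almost surely},\qquad \mathbb Ee^{\langle t,H\rangle}\le e^{Q_w(t)/2}\ \text{ for all }t.\tag{2}$$
Define
$$\omega(w)=\sup_H\mathbb E\|SH\|,\qquad \Omega_n=\inf_{|w|\le n}\omega(w),$$
where the supremum is over $w$-perturbations.

**Theorem 5.1 (Batch design).** *For every ambiguity set and every $d$-dimensional target,*
$$\tfrac12\mathcal R^{\rm iid}\le\Omega_n\le CL^{7/2}\sqrt{\rho_{n\wedge d}}\ \mathcal R^{\rm seq}.$$

This implies Theorem 3.1(a). The batch policy samples proportionally to a near-minimizer of $\omega$. We do not claim that this policy or its estimator can be computed efficiently.

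**Proof strategy.** We use an accurate sequential procedure to describe $SH$ with little information. Conditioning on that description nearly preserves $\mathbb E\|SH\|$, while (2) forces the conditioned perturbation to be realizable by errors that are half as frequent. After $O(L)$ repetitions, a two-point argument applies.

The index enters when we build the description. We cover the residual risk of $H$ by the expected maximum of $K$ independent copies. The covered part costs a factor $\alpha_K$. The uncovered part has probability at most $1/K$ at each covariate. It therefore accounts for about $n/K$ of the labels and $d/K$ of the total leverage.

## References

- Anonymous (2026). Robust active statistical inference: Separate geometry from uncertainty. Under review at ICLR 2027.
- E. Arias-Castro, E. J. Candès and M. A. Davenport (2013). On the fundamental limits of adaptive sensing. *IEEE Trans. Inform. Theory* 59.
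- P. M. Aronow and P. Lopatto (2026). Minimax unbiased estimation for finite populations with bounded outcomes. arXiv:2605.20572.
- Z. Bar-Yossef, T. S. Jayram, R. Kumar and D. Sivakumar (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.* 68.
- S. G. Bobkov and F. Götze (1999). Exponential integrability and transportation cost related to logarithmic Sobolev inequalities. *J. Funct. Anal.* 163.
- S. Boucheron, G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.
- O. Catoni (2012). Challenging the empirical mean and empirical variance: A deviation study. *Ann. Inst. H. Poincaré Probab. Statist.* 48.
- J. Dai, P. Gradu and C. Harshaw (2023). Clip-OGD: An experimental design for adaptive Neyman allocation in sequential experiments. arXiv:2305.17187.
- D. L. Donoho and R. C. Liu (1991). Geometrizing rates of convergence, II. *Ann. Statist.* 19.
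- D. Guo, S. Shamai and S. Verdú (2005). Mutual information and minimum mean-square error in Gaussian channels. *IEEE Trans. Inform. Theory* 51.
- S. Heinrich (2023). Randomized complexity of parametric integration and the role of adaption I. Finite dimensional case. arXiv:2306.13471.
- S. Heinrich (2024). Randomized complexity of mean computation and the adaption problem. arXiv:2401.14100.
- D. Hsu and S. Sabato (2016). Loss minimization and parameter estimation with heavy tails. *J. Mach. Learn. Res.* 17.
- L. Hu, C. Peale and O. Reingold (2022). Metric entropy duality and the sample complexity of outcome indistinguishability. arXiv:2203.04536.
- A. Juditsky and A. Nemirovski (2017). Near-optimality of linear recovery from indirect observations. arXiv:1704.00835.
- D. Krieg, E. Novak and M. Ullrich (2024). On the power of adaption and randomization. arXiv:2406.07108.
- P. Li, T. Zrnic and E. J. Candès (2025). Robust sampling for active statistical inference. *NeurIPS* 38.
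- J. Lindenstrauss and L. Tzafriri (1979). *Classical Banach Spaces II*. Springer.
- A. Maiti, Y. Xu and K. Jamieson (2026). On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663.
- M. Sion (1958). On general minimax theorems. *Pacific J. Math.* 8.
- S. Tao (2026). The minimax value of outcome feedback in budget-constrained adaptive sampling. arXiv:2611.28252.
- T. Zrnic and E. J. Candès (2024). Active statistical inference. *ICML*.

## A Proof of the Upper Bound

We use three standard results. Below, $G$ is a standard Gaussian vector and $I$ denotes mutual information.

- **Minimax theorem** (Sion, 1958). For a continuous convex–concave function on a product of convex sets, one of them compact, infimum and supremum commute.
- **Gaussian concentration** (Boucheron et al., 2013). If $F$ is $\ell$-Lipschitz, then $\mathbb Ee^{F(G)-\mathbb EF(G)}\le e^{\ell^2/2}$.
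- **I-MMSE identity** (Guo et al., 2005). For square-integrable $Y$ independent of $G$,
$$\tfrac{d}{dt}I(Y;tY+G)=t\,\mathbb E\|Y-\mathbb E[Y\mid tY+G]\|_2^2.$$

Conditions (2) are preserved by mixtures, sign changes, conditional expectations, and decreasing $w$. Conditioning on increasingly fine finite partitions shows that $\mathbb E\|SH\|\le\omega(w)$ for every $H$ satisfying (2), finitely supported or not.

Call $p\in[0,1]^{\mathcal X}$ a *rate vector* for $h$ if $h^2=pu$ for some $u\in2\mathcal V$. A *triple* is a finitely supported random $(H,p,u)$ satisfying these conditions. It is *symmetric* if $(-H,p,u)$ has the same law.

Fix $R>\mathcal R^{\rm seq}$ and a sequential procedure with risk at most $R$. Let $w_0(x)$ be its expected number of queries at $x$ when all residuals are zero. Then $|w_0|\le n$.

### A.1 Rare errors and scalar targets

**Lemma A.1.** *If $h$ has rate vector $p$, then $\|Sh\|\le4R\sqrt{1+\langle w_0,p\rangle}$. Hence every triple with $\mathbb Ep\le\tau$ satisfies $\mathbb E\|SH\|\le4R\sqrt{1+n\tau}$.*

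*Proof.* Put $q=2(1+\langle w_0,p\rangle)$. Under $P^\pm$, let the residual equal $\pm\operatorname{sgn}(h)\sqrt{qu/(2p)}$ with probability $p/q$, and zero otherwise. Its second moment is at most $u/2\in\mathcal V$, and its mean is $\pm h/\sqrt{2q}$.

Couple both runs with the all-zero run, using the same seed and the same uniform variables to decide which residuals are nonzero. By a union bound, all three runs coincide with probability at least $1-\langle w_0,p\rangle/q\ge1/2$. On that event, the errors under $P^+$ and $P^-$ sum to at least $2\|Sh\|/\sqrt{2q}$. Thus $2R\ge\|Sh\|/\sqrt{2q}$. Jensen's inequality gives the second claim. □

*Proof of Proposition 2.1.* The estimator $n^{-1}\sum_is_{X_i}\varepsilon_i/\pi(X_i)$ gives the upper bound. By the minimax theorem and Cauchy–Schwarz,
$$V^\star=\max_{v\in\mathcal V}\Big(\sum_x|s_x|\sqrt{v(x)}\Big)^2.$$
For a maximizer $v$, apply Lemma A.1 with $h(x)=\operatorname{sgn}(s_x)\sqrt{v(x)/n}$ and $p=1/n$. This gives $\sqrt{V^\star/n}\le4\sqrt2R$. □

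### A.2 Perturbations bound the batch risk

**Lemma A.2.** $\mathcal R^{\rm iid}\le2\Omega_n$.

*Proof.* By monotonicity, it suffices to consider $|w|=n$. Sample independently from $w/n$.

Round residuals toward zero onto $\eta\mathbb Z\cap[-1/\eta,1/\eta]$. The rounded law remains in the model, and each residual changes by at most $\eta(1+\varepsilon^2)$. The target therefore changes uniformly little as $\eta\downarrow0$, so we may assume a finite alphabet. Estimators valued in $\{S\mu:\mu^2\in\mathcal V\}$ now form a compact convex set. By the minimax theorem, it suffices to bound the Bayes risk of each finitely supported prior.

Draw $P$ from the prior, generate the data, and draw $P'$ from the posterior. Put $H=(\mu_P-\mu_{P'})/2$. The posterior mean has risk at most $2\mathbb E\|SH\|$, and $H^2\le(v_P+v_{P'})/2\in\mathcal V$.

The odd function $\psi(y)=\operatorname{sgn}(y)\log(1+|y|+y^2/2)$ satisfies $e^{\psi(y)}\le1+y+y^2/2$. For $T=\sum_i\psi\{t(X_i)\varepsilon_i/w(X_i)\}$, independence gives
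$$\mathbb E_Pe^{\pm(T-\langle t,\mu_P\rangle)}\le e^{Q_w(t)/2}.$$
The pairs $(P,T)$ and $(P',T)$ have the same law. By Cauchy–Schwarz,
$$\mathbb Ee^{\langle t,H\rangle}=\mathbb E\big[e^{(\langle t,\mu_P\rangle-T)/2}e^{(T-\langle t,\mu_{P'}\rangle)/2}\big]\le e^{Q_w(t)/2}.$$
So $H$ is a $w$-perturbation, and the Bayes risk is at most $2\omega(w)$. □

### A.3 Short descriptions reduce error rates

**Lemma A.3.** *Let $H$ be a $w$-perturbation and $W$ a finite-valued random variable. Then $H'=\mathbb E[H\mid W]$ has a rate vector $p'$, depending on $W$, with $\mathbb E\langle w,p'\rangle\le2I(H;W)$.*

*Proof.* Fix a value of $W$. Let $h$ be the conditional mean, and let $\kappa$ be the relative entropy of the conditional law of $H$ with respect to its marginal law. The variational formula for entropy and (2) give $\langle t,h\rangle-Q_w(t)/2\le\kappa$ for all $t$.

By the minimax theorem, a single $v\in\mathcal V$ satisfies $\langle t,h\rangle-\sum_xt^2v/(2w)\le\kappa$ for all $t$. Optimizing $t$ gives $\sum_xwh^2/v\le2\kappa$, with $0/0=0$. Take $u'=v+h^2\in2\mathcal V$ and $p'=h^2/u'$, and average over $W$. □

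**Lemma A.4.** *Let $\tau_*\ge1/n$. Suppose that for each $\tau\in(\tau_*,1]$ and each symmetric triple with $\mathbb Ep\le\tau$, there is a jointly distributed $W\in\mathbb R^d$ with*
$$I(H;W)\le\frac{n\tau}{16L},\qquad\mathbb E\|SH-W\|\le\Delta.\tag{3}$$
*Then $\Omega_n\le8L\Delta+4R\sqrt{1+n\tau_*}$.*

*Proof.* Fix $r<\Omega_n$. Let $j_*$ be the least nonnegative integer with $2^{-j_*}\le\tau_*$, so $j_*<2L$. We prove the following claim for $0\le j\le j_*$.

> For every $w>0$ with $|w|\le n-jn/(2L)$, there is a triple in which $H$ is a $w$-perturbation, $\mathbb Ep\le2^{-j}$, and $\mathbb E\|SH\|\ge r-4j\Delta$.

For $j=0$, use the definition of $\Omega_n$, with $p=1$ and $u=H^2$.

Assume the claim for some $j<j_*$, and put $\tau=2^{-j}$. Fix $w$ as in the claim for $j+1$, and fix a probability vector $\pi$. Apply the claim for $j$ to $w+n\pi/(2L)$, multiply $H$ by an independent sign, and take $W$ from (3).

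Let $W'$ be a point nearest to $W$ in the finite support of $SH$, and set $H'=\mathbb E[H\mid W']$. Then $\mathbb E\|SH-W'\|\le2\Delta$, and Jensen's inequality gives $\mathbb E\|SH-SH'\|\le4\Delta$. Moreover, $H'$ is a $w$-perturbation. Lemma A.3, applied with allocation $w+n\pi/(2L)$, gives
$$\langle\pi,\mathbb Ep'\rangle\le\frac{4L}{n}I(H;W')\le\frac\tau4 .$$

Now consider all triples $(H',p',u')$ in which $H'$ is a $w$-perturbation and $\mathbb E\|SH'\|\ge r-4(j+1)\Delta$. By mixing, their vectors $\mathbb Ep'$ form a convex set. For every $\pi$, this set contains a vector with $\pi$-average at most $\tau/4$. By the minimax theorem, it contains a vector with all coordinates at most $\tau/2$. This proves the claim for $j+1$.

Applying Lemma A.1 at $j=j_*$ and letting $r\uparrow\Omega_n$ completes the proof. □

### A.4 The bound in terms of the budget

We first describe perturbations that lie below one fixed residual risk.

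**Lemma A.5.** *Let $v\in\mathcal V$, $0<\tau\le1$ and $b\ge8L$. Let $U\in[-1,1]^{\mathcal X}$ be symmetric and finitely supported, with $\mathbb EU^2\le\tau$. There is a jointly distributed $W$ with*
$$I(U;W)\le32n\tau/b^2,\qquad\mathbb E\|S(\sqrt v\,U)-W\|\le5bR.$$

*Proof.* Put $J=\lceil b/(8\tau)\rceil$, so $J\tau\le b/4$. For $y\in[-1,1]^J$, define
$$F(y)=\operatorname{clip}_{[-1,1]}\Big(\frac1b\sum_jy_j\Big)\,\operatorname{clip}_{[0,1]}\Big(2-\frac1b\sum_jy_j^2\Big).$$
Let $F^{(j)}(y)$ be the value of $F$ after replacing $y_j$ by zero, and put $\delta_j=F-F^{(j)}$. Then $|\delta_j|\le2|y_j|/b$, and all $\delta_j$ vanish when $\sum_ly_l^2\ge2b+1$. Hence, for every $y$,
$$\sum_j\delta_j^2\le12/b.\tag{4}$$

Draw independent copies $U_1,\dots,U_J$ of $U$, and evaluate these functions at $(U_1(x),\dots,U_J(x))$. Answer each query at $x$ with $\sqrt{v(x)}$ times a fresh sign of mean $F/2$. This law is in the model. Fix a seed for which the procedure has prior-average error at most $R$, and let $T$ be the sequence of signs.

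*Information.* The relative entropy between signs with means $a,a'\in[-1/2,1/2]$ is at most $4(a-a')^2/3$. Compare $T$ with the transcript generated from $F^{(j)}$, which does not involve $U_j$. The chain rule gives
$$I(U_j;T\mid U_{-j})\le\frac13\,\mathbb E\sum_{i=1}^n\delta_j(X_i)^2 .$$
The expectation is under the same law for every $j$. By (4), some $j$ has conditional information at most $4n/(bJ)\le32n\tau/b^2$. Identify $U$ with this $U_j$ and set
$$W=b\{2\hat\theta-S(\sqrt v\,F^{(j)})\}.$$
The information bound follows because $W$ is a function of $(T,U_{-j})$ and $U_{-j}$ is independent of $U_j$.

*Error.* We have
$$W-S(\sqrt v\,U)=2b\{\hat\theta-S(\sqrt v\,F/2)\}+S\{\sqrt v\,(b\delta_j-U_j)\}.$$
The first term has expected norm at most $2bR$. In the second, $|b\delta_j-U_j|\le3$. This difference vanishes wherever both $|\sum_{l\ne j}U_l|$ and $\sum_{l\ne j}U_l^2$ are at most $b-1$.

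At each coordinate, $\mathbb Ee^{\pm\sum_{l\ne j}U_l}\le e^{b/4}$ and $\mathbb Ee^{\sum_{l\ne j}U_l^2}\le e^{b/2}$. The exceptional event therefore has probability at most $3e^{1-b/2}\le1/n$. Its indicator is a rate vector for $\sqrt v\,(b\delta_j-U_j)/3$. By Lemma A.1, the second term has expected norm at most $12\sqrt2R\le3bR$. □

Next we cover a random residual risk by a fixed one.

**Lemma A.6.** *Let $u\in2\mathcal V$ be random and finitely supported, and let $K\ge1$. There is a strictly positive deterministic $M\in3\alpha_K\mathcal V$ such that, at every coordinate,*
$$\mathbb Eu\le M,\qquad\mathbb E[u\mathbf 1\{u>2M\}]\le2M/K,\qquad\mathbb P(u>2M)\le1/K.$$

*Proof.* Take independent copies $u_1,\dots,u_K$ and a strictly positive $v_+\in\mathcal V$. Set $M=\mathbb E\max_ku_k+v_+$. Convexity gives $M\in3\alpha_K\mathcal V$, and clearly $\mathbb Eu\le M$. Also,
$$\max_ku_k\ge\sum_ku_k\mathbf 1\{u_k>2M\}\mathbf 1\{u_l\le2M\text{ for all }l\ne k\}.$$
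By Markov's inequality, the last indicator has mean at least $1/2$. Taking expectations gives the second assertion, which implies the third. □

For every $m$, there is a $K\le m$ with
$$\alpha_K\le2\rho_m,\qquad m/K\le\rho_m.\tag{5}$$
Indeed, take the least $K$ with $\alpha_K\ge m/K$. Then $m/K\le\rho_m$. If $K>1$, minimality gives $\alpha_{K-1}\le\rho_m$, so $\alpha_K\le\rho_m+1\le2\rho_m$. If $K=1$, then $\alpha_K=1$.

**Proposition A.7.** $\Omega_n\le CL^2\sqrt{\rho_n}\,R$.

*Proof.* Choose $K$ by (5) with $m=n$. Given a symmetric triple with $\mathbb Ep\le\tau$, take $M$ from Lemma A.6 and put
$$H_1=H\mathbf 1\{u\le2M\},\qquad U=H_1/\sqrt{2M},\qquad v=M/(3\alpha_K).$$
Then $U$ is symmetric, $U^2\le p$, and $H_1=\sqrt{6\alpha_K}\sqrt v\,U$.

Apply Lemma A.5 with $b=23L$, generate its output from $U$ alone, and multiply that output by $\sqrt{6\alpha_K}$. This describes $SH_1$ with information at most $n\tau/(16L)$ and error at most $CL\sqrt{\rho_n}R$.

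The remainder $H-H_1$ has rate vector $p\mathbf 1\{u>2M\}$, whose mean is at most $1/K$. Lemma A.1 gives $\mathbb E\|S(H-H_1)\|\le4R\sqrt{1+n/K}$. Thus (3) holds with $\Delta=CL\sqrt{\rho_n}R$. Apply Lemma A.4 with $\tau_*=1/n$. □

### A.5 The bound in terms of the dimension

Assume in this subsection that $dL\le n$. We may assume that $S$ is nonzero and onto, by restricting to its range and using monotonicity of $\rho_d$. For $v,w>0$, define
$$\Sigma=\sum_xs_xs_x^\top\frac{v(x)}{w(x)},\qquad\lambda(x)=\frac{v(x)}{w(x)}s_x^\top\Sigma^{-1}s_x,\qquad\Gamma=\mathbb E\|\Sigma^{1/2}G\|.$$
The leverages $\lambda$ sum to $d$. The matrix $\Phi$ with rows $\sqrt{v(x)/w(x)}\,s_x^\top\Sigma^{-1/2}$ satisfies $\Phi^\top\Phi=I_d$. This gives the first inequality in
$$\|\Sigma^{-1/2}Sh\|_2^2\le\sum_x\frac{wh^2}{v},\qquad\|\Sigma^{1/2}y\|\le2\Gamma\|y\|_2.\tag{6}$$
The second follows from Jensen's inequality after conditioning $G$ on its component along $y$. For a standard normal scalar $g$, Cauchy–Schwarz gives
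$$\mathbb E[g^2\mathbf 1\{g^2>20L\}]\le\sqrt6\,e^{-5L}\le1/(16n^5).\tag{7}$$

**Lemma A.8.** *For every strictly positive $v\in\mathcal V$, there is a $w>0$ with $|w|\le21n$ and $\Gamma\le CL^2R$.*

*Proof.* The box $[0,v]$ has index one, and our procedure has risk at most $R$ on it. Proposition A.7 gives $w_1>0$ with $|w_1|\le n$ and $\omega_{[0,v]}(w_1)\le CL^2R$.

The leverages are continuous in $w>0$. Brouwer's theorem on $\{w\ge w_1:|w-w_1|=20Ld\}$ therefore gives a solution of $w=w_1+20L\lambda$. In particular, $|w|\le21n$.

Let $\tilde H=\sqrt{v/w}\,\Phi G$, so that $S\tilde H=\Sigma^{1/2}G$. Let $H$ be $\tilde H$ clipped to $[-\sqrt v,\sqrt v]$. The function $G\mapsto\langle t,H\rangle$ is odd and has Lipschitz constant at most $(\sum_xt^2v/w)^{1/2}$. By Gaussian concentration, $H$ satisfies (2) for the box. Hence $\mathbb E\|SH\|\le CL^2R$.

The coordinates of $\tilde H$ have variances $v\lambda/w\le v/(20L)$. By (7),
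$$\mathbb E\sum_x\frac{w(\tilde H-H)^2}{v}\le\frac d{16n^5}\le\frac1{16}.$$
Now (6) gives $\mathbb E\|S(\tilde H-H)\|\le\Gamma/2$. Therefore $\Gamma\le2\mathbb E\|SH\|$. □

We need two consequences of the I-MMSE identity. For finitely supported $Y$ and $\sigma>0$,
$$I(Y;Y+\sigma G)\le\min\Big\{\frac{\mathbb E\|Y\|_2^2}{2\sigma^2},\ \frac1\sigma\sup\mathbb E\langle Y',G\rangle\Big\},\tag{8}$$
where the supremum is over couplings of $G$ with a copy $Y'$ of $Y$.

The first bound follows by integrating the identity over $0\le t\le1/\sigma$. For the second, let $Y'$ be a posterior draw given $tY+G$. The posterior mean has Jacobian $t$ times the posterior covariance. Gaussian integration by parts therefore gives
$$\mathbb E\langle Y',G\rangle=t\,\mathbb E\|Y-\mathbb E[Y\mid tY+G]\|_2^2,$$
and we integrate again.

**Proposition A.9.** *If $dL\le n$, then $\Omega_n\le CL^{7/2}\sqrt{\rho_d}\,R$.*

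*Proof.* Choose $K$ by (5) with $m=d$, and put $\tau_*=\rho_dL^2/n$. Consider a symmetric triple with $\mathbb Ep\le\tau$, where $\tau>\tau_*$.

Take $M$ from Lemma A.6, and take $w$ from Lemma A.8 applied to $M/(3\alpha_K)$. Define $\Sigma,\lambda,\Gamma$ from the pair $(M,w)$. By scaling, $\Gamma\le CL^2\sqrt{\rho_d}R$.

Split $H=H_1+H_2+H_3$ according to whether
$$u\le2M,\qquad2M<u\le2nM,\qquad u>2nM.$$
The last event has probability at most $1/n$ at each coordinate. Lemma A.1 gives $\mathbb E\|SH_3\|\le6R$.

Put $Y_i=\Sigma^{-1/2}SH_i$. With independent standard Gaussian vectors $G_1,G_2$, set
$$W=\Sigma^{1/2}(Y_1+\sigma G_1+Y_2+\sigma G_2).$$
Then $\mathbb E\|SH-W\|\le2\sigma\Gamma+6R$. The two noisy vectors are conditionally independent given the triple, so
$$I(H;W)\le I(Y_1;Y_1+\sigma G_1)+I(Y_2;Y_2+\sigma G_2).$$

*The covered part.* By (6), $\mathbb E\|Y_1\|_2^2\le2\mathbb E\langle w,p\rangle\le42n\tau$.

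*The excess.* Any coupling of $Y_2$ with $G$ extends to a coupling of the triple with $G$. Write $s_x^\top\Sigma^{-1/2}G=\sqrt{w\lambda/M}\,g_x$, where each $g_x$ is standard normal. Put $y=(u/M)\mathbf 1\{2M<u\le2nM\}$.

We have $y\le2n$, and Lemma A.6 gives $\mathbb Ey\le2/K$. Splitting at $g_x^2=20L$ and using (7) and $K\le n$, we obtain $\mathbb E[y(x)g_x^2]\le41L/K$, whatever the dependence. By Cauchy–Schwarz,
$$\mathbb E\langle Y_2,G\rangle\le\mathbb E\sum_x\sqrt{wp}\sqrt{\lambda y}\,|g_x|\le\sqrt{21n\tau}\sqrt{41Ld/K}\le\frac{Cn\tau}{\sqrt L}.$$
The last step uses $d/K\le\rho_d\le n\tau/L^2$.

Combining these estimates with (8) gives
$$I(H;W)\le\frac{21n\tau}{\sigma^2}+\frac{Cn\tau}{\sigma\sqrt L}.$$
Take $\sigma$ to be a sufficiently large universal multiple of $\sqrt L$. Then (3) holds with $\Delta=CL^{5/2}\sqrt{\rho_d}R$, and Lemma A.4 gives the result. □

### A.6 Proof of Theorem 5.1

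Lemma A.2 is the left inequality. For the right inequality, use Proposition A.9 when $dL\le n$. Otherwise $n\le L(n\wedge d)$, so the definition of the index gives $\rho_n\le L\rho_{n\wedge d}$, and Proposition A.7 applies. Finally, let $R\downarrow\mathcal R^{\rm seq}$. □

## B Proof of the Lower Bound

### B.1 A weighted subgroup problem

Let $KD\le n$, and let $\mathcal V'$ be an ambiguity set on $\mathcal X\times\{\pm1\}^D$. Consider at most $K$ groups. Group $k$ has a probability measure $\nu_k$ on $\mathcal X$, a function $u_k>0$ on its support, and a weight $c_k>0$. The supports are disjoint.

Write $A=\sum_kc_k$. Let $\mathbb E_k$ denote expectation when $X\sim\nu_k$ and $Z$ is independently uniform on $\{\pm1\}^D$. Assume:

1. $A\ge D/2$, and $c_k\ge A/(2K)$ for every $k$.
2. Each $u_k$, extended by zero and taken constant in $z$, belongs to $\mathcal V'$.
3. For every $v\in\mathcal V'$, every group $k$ and every unit vector $t$,
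$$\sum_lc_l\,\mathbb E_l[v/u_l]\le2,\qquad\mathbb E_k[(v/u_k)\langle t,Z\rangle^2]\le4.$$

The target has blocks $\theta_k=\sqrt{c_k}\,\mathbb E_k[Z\mu_P/\sqrt{u_k}]$, and its norm is $\max_k\|\theta_k\|_2$.

**Lemma B.1.** *Under these conditions, $(\mathcal R^{\rm bat})^2\ge D(\mathcal R^{\rm two})^2/(CL^2)$.*

*Proof.* Since $\mathcal R^{\rm bat}\ge\mathcal R^{\rm two}$, we may assume $D\ge C_1L$ for a large universal constant $C_1$.

**Every batch.** Some group $k$ receives at most $nc_k/A$ queries in expectation. Put $\eta=\frac14\sqrt{AD/(nc_k)}$. Condition 1 and $KD\le n$ give $\eta\le1/2$.

For a uniform $\zeta\in\{\pm1\}^D$, let the residual in this group be $\sqrt{u_k}$ times a sign of mean $\eta\sin(\langle\zeta,Z\rangle/\sqrt D)$. Let all other residuals be zero. By condition 2, these laws are in the model. Their targets are $\theta_k=\sqrt{c_k}\,\eta\gamma\zeta$, where
$$\gamma=\sin(D^{-1/2})\cos^{D-1}(D^{-1/2})\ge1/(4\sqrt D).$$

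Flipping one entry of $\zeta$ changes each sign mean by at most $2\eta/\sqrt D$. The relative entropy between the two data laws is therefore at most
$$\frac{nc_k}{A}\cdot\frac{16\eta^2}{3D}=\frac13.$$
By Pinsker's inequality, their total variation distance is below $1/2$. Each coordinate of $\theta_k$ thus has prior-average absolute error at least $\sqrt{c_k}\eta\gamma/2$. Since $\|\cdot\|_2\ge\|\cdot\|_1/\sqrt D$,
$$\mathcal R^{\rm bat}\ge\tfrac1{32}\sqrt{AD/n}.\tag{9}$$

**The pilot.** For a draw from group $k$, put $\xi=\sqrt{c_k}\,\varepsilon/\sqrt{u_k(X)}$. By condition 3,
$$\mathbb E_k[\xi Z]=\theta_k,\qquad\sum_k\mathbb E_k\xi^2\le2,\qquad\mathbb E_k[\xi^2\langle t,Z\rangle^2]\le4c_k\quad(\|t\|_2=1).$$
Bessel's inequality gives $\|\theta_k\|_2\le\sqrt2$.

Take $n_k=\lfloor nc_k/(2A)\rfloor\ge nc_k/(4A)$ draws from group $k$. Let $T_k$ be the largest observed $|\xi|$, and let $\hat q_k$ be the sample mean of $\xi^2$. Put $\hat q=\sum_k\hat q_k$, so $\mathbb E\hat q\le2$. With probability at least $1-1/n$, the empirical laws satisfy
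$$\mathbb P_k(\xi^2>y)\le4\hat{\mathbb P}_k(\xi^2>y)+CL/n_k\quad\text{for all }k\text{ and }y\ge0.\tag{10}$$

To verify (10), represent $\xi^2$ as a nonincreasing function of a uniform variable. For each dyadic $a\in[CL/n_k,1]$, the interval $[0,a)$ has empirical mass at least $a/2$, except with probability $e^{-n_ka/8}$. Take a union bound over $k$ and $a$, and round each tail probability down to a dyadic value.

On the event (10), we have $\mathbb P_k(|\xi|>T_k)\le CL/n_k$. By Cauchy–Schwarz, the truncation bias satisfies
$$\big\|\mathbb E_k[\xi Z\mathbf 1\{|\xi|>T_k\}]\big\|_2\le C\sqrt{c_kL/n_k}\le C\sqrt{AL/n}.$$
Integrating (10) over $[0,T_k^2]$ and using $T_k^2\le n_k\hat q_k$ also gives
$$\mathbb E_k[\xi^2\mathbf 1\{|\xi|\le T_k\}]\le CL\hat q_k.$$

**The second round.** Take
$$n_k'=\Big\lfloor\frac n4\Big(\frac1K+\frac{\hat q_k}{\hat q}\Big)\Big\rfloor\ge\frac n8\Big(\frac1K+\frac{\hat q_k}{\hat q}\Big)$$
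fresh draws from group $k$, with $0/0=0$. The two rounds use at most $n$ labels, and $n_k'\ge D/8$.

Divide these draws into $\lceil16L\rceil$ equal subsamples, discarding any remainder. Average $\xi Z\mathbf 1\{|\xi|\le T_k\}$ within each subsample. Condition on a pilot satisfying (10). Each average then has mean squared deviation at most $CDL^2\hat q_k/n_k'\le CDL^2\hat q/n$.

By Chebyshev's inequality, each average is within $r=CL\sqrt{D\hat q/n}$ of its mean with probability at least $3/4$. By Hoeffding's inequality, more than half are this close, except with probability $n^{-2}$.

Select the average that is the center of the smallest ball containing more than half of the averages. That ball has radius at most $2r$ and contains an average within $r$ of the truncated mean. The selected point is therefore within $3r$ of the truncated mean. Project it onto the ball of radius $\sqrt2$ about zero.

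All failure events together have probability at most $2/n$, and the error never exceeds $2\sqrt2$. Using $\mathbb E\hat q\le2$ and $A\ge D/2$, we obtain
$$\mathcal R^{\rm two}\le C\sqrt{AL/n}+CL\sqrt{D/n}+C/n\le CL\sqrt{A/n}.$$
Comparison with (9) proves the lemma. □

### B.2 Proof of Theorem 3.1(b)

Choose $K$ attaining $\rho_m$, and put $D=\lfloor\rho_m\rfloor$. Then $KD\le m$ and $\rho_m/2\le D\le\alpha_K$.

The vectors whose coordinatewise absolute values lie in $\mathcal V$ form the unit ball of a norm. By compactness, there are $v_1,\dots,v_K\in\mathcal V$ whose maximum has norm $\alpha_K$. Taking absolute values of a norming functional gives $g\ge0$ with
$$\langle g,v\rangle\le1\ \text{ for all }v\in\mathcal V,\qquad\langle g,v_1\vee\dots\vee v_K\rangle=\alpha_K.$$

Partition $\mathcal X$ into sets $B_k$ on which $v_k$ attains the maximum. Let
$$c_k=\max_{v\in\mathcal V}\sum_{x\in B_k}g(x)v(x),$$
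and let $u_k\in\mathcal V$ attain it. Then $\sum_kc_k\ge\alpha_K$. Discard groups with $c_k<\sum_lc_l/(2K)$. At least half of the total weight remains, so condition 1 holds.

Set $\nu_k=gu_k\mathbf 1_{B_k}/c_k$, and restrict $u_k$ to the support of $\nu_k$. Let $\mathcal V'$ be the extension of $\mathcal V$ to $\mathcal X\times\{\pm1\}^D$. Condition 2 is immediate.

For $v'\in\mathcal V'$, put $v=\max_zv'(\cdot,z)\in\mathcal V$. Then
$$c_k\mathbb E_k[v/u_k]\le\sum_{x\in B_k}g(x)v(x)\le c_k,$$
and the middle terms sum to at most one. Since $v'\le v$ and $Z$ is independent of $X$, condition 3 follows.

Lemma B.1 now applies to a nonzero target of dimension at most $KD\le d$. Pad it with zero coordinates if necessary. □

### B.3 Proof of Corollary 4.1

Nonzero targets have positive minimax risks by Lemma A.1. The upper bound follows from Theorem 3.1(a) and (1).

For the lower bound, let $\nu_k$ be the point mass at $k$, and take $u_k=\delta\sqrt K$ and $c_k=1/\sqrt K$. Then $A=D$, and each $u_k$ has $L_2(P_X)$ norm $\delta$. Conditions 1 and 2 hold.

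Every $v\in\mathcal V_{2,\delta}$ has $\|v\|_{L_2(P_X)}\le2\delta$. Hence
$$\sum_kc_k\mathbb E_k[v/u_k]=\mathbb E[v]/\delta\le2,\qquad\mathbb E_k[(v/u_k)^2]\le4.$$
Since $\mathbb E\langle t,Z\rangle^4\le3$ for unit $t$, Cauchy–Schwarz gives condition 3. The target in Lemma B.1 equals $(\beta_k)_k$ up to a known shift and a common scale factor. Neither affects a ratio of risks, and $D\ge m^{1/3}/2$. □

## C Additional Related Work

**Robust and adaptive allocation.** Li et al. (2025) optimize along paths of batch policies. Anonymous (2026) optimize over the full batch policy class and introduce the residual ambiguity ball studied here. Neither gives lower bounds against arbitrary sequential procedures. Aronow & Lopatto (2026) prove minimaxity among unbiased estimators of a bounded finite-population total. Adaptive Neyman allocation competes with an oracle for a scalar target (Dai et al., 2023). Tao (2026) identifies symmetric problems in which outcome feedback has no minimax value for a common Bernoulli mean.

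**The power of adaptation.** The closest separations are due to Heinrich (2023, 2024). He obtains error ratios of order $n^{1/8}$ and $n^{1/4}$, up to logarithms, for particular integration problems. His idea of estimating block sizes and then reallocating underlies Appendix B. His classes constrain function values, whereas ours constrain conditional second moments. This difference explains why scalar gaps occur there and not in Proposition 2.1.

Krieg et al. (2024) bound the gain for general linear problems with arbitrary linear measurements, and highlight point evaluations as open. Maiti et al. (2026) ask for an intrinsic property separating logarithmic from polynomial gains in linear bandits. Theorem 3.1 supplies such a property for robust active inference, although it does not resolve either of those questions in its original model.

**General losses.** Our criterion $\omega$ is a randomized counterpart of the modulus of continuity of Donoho & Liu (1991). For fixed observation schemes, Juditsky & Nemirovski (2017) treat structured families of norms, and Hu et al. (2022) treat arbitrary classes of bounded tests up to polynomial factors in the accuracy.

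**Proof ingredients.** The numbers $\alpha_K$ are finite versions of the lattice convexity constants of Banach space theory (Lindenstrauss & Tzafriri, 1979). Lemma A.6 uses a classical estimate for maxima of independent variables. The function $\psi$ is from Catoni (2012), and Lemma A.3 uses the entropy duality of Bobkov & Götze (1999). The selection of one copy in Lemma A.5 follows information-theoretic direct-sum arguments (Bar-Yossef et al., 2004). Related averaging appears in adaptive sensing (Arias-Castro et al., 2013). Appendix B uses Assouad's method and the metric median of means described by Hsu & Sabato (2016).
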